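\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathrm P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\bX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\bC}{\mathbf C}
\newcommand{\bM}{\mathbf M}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\btheta}{\boldsymbol\theta}
\newcommand{\cond}[1]{\textup{($\mathcal C$.#1)}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Do the intensity and the conditional intensity of a spatial point process select the same covariates?}
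\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial covariates can be selected by regularizing either a log-linear intensity or a log-linear Papangelou conditional intensity. We ask when the first procedure, which ignores the interaction, finds the covariates that are active in the second. For finite range Gibbs processes driven by stationary Gaussian covariates, we prove an exact formula converting one vector of coefficients into the other. In the plane it holds at every activity and for every Gibbs measure. For symmetric cross-covariances, the adaptive lasso for the intensity recovers the right signs for all interactions if and only if the covariates split into independent groups with separable covariances. Otherwise it can keep inactive covariates and reverse signs. Both directions have non-Gaussian versions. Finally, when the spectrum of the Gaussian covariates is known, a closed form statistic recovers the signs at the optimal rate, without separability and without a model for the interaction.
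\end{abstract}

{\renewcommand{\abstractname}{R\'esum\'e}
\begin{abstract}
Nous comparons les covariables retenues par l'intensit\'e et par l'intensit\'e conditionnelle d'un processus de Gibbs. Pour des covariables gaussiennes, une formule exacte relie les deux vecteurs de coefficients. Si les covariances crois\'ees sont sym\'etriques, leurs signes co\"incident pour toute interaction si et seulement si les covariables forment des groupes ind\'ependants de covariance s\'eparable. Nous proposons aussi une s\'election qui ne demande aucun mod\`ele d'interaction.
\end{abstract}}

\section{Introduction}

There are two standard ways to decide which environmental variables govern a point pattern. One may take the intensity $\rho$ to be log-linear in the covariates and regularize the Poisson likelihood \cite{CCL}. Or one may take the Papangelou conditional intensity $\lambda$ to be log-linear and regularize the pseudolikelihood \cite{BC}. Coeurjolly, Ba and Choiruddin \cite{CBC} put both problems in one formalism, with the same covariates and with coefficients $\bbeta_\rho$ and $\bbeta_\lambda$. They prove one theorem of consistency and sparsity for both, each model being assumed correct in turn. This invites a question. If the two methods are applied to the \emph{same} pattern, how is $\bbeta_\rho$ related to $\bbeta_\lambda$, and do they have the same zeros and signs? When they do, the covariates of a Gibbs model can be selected before any interaction is chosen.

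The difficulty is that the intensity of a Gibbs process at one location depends on the whole covariate maps, in a way that can usually only be approximated \cite{BN}. The closest result we know is \cite[Theorem 1]{CCW}. It shows that a misspecified Poisson likelihood estimator approaches a least false parameter, assuming a law of large numbers or a variance bound for the score. It does not identify this parameter, and its assumptions are delicate for Gibbs processes, which may have phase transitions. In ordinary regression, a wrong link function only rescales the slopes when the design is Gaussian or has linear conditional means \cite{Bri,LD}, an idea that goes back to Bussgang \cite{Bus}. One might expect the same of a neglected interaction. We show that this is false in general, even for Gaussian covariates.

Theorem~\ref{thm:formula} identifies the least false parameter for Gaussian covariates. Theorem~\ref{thm:lasso} gives a sufficient condition and a necessary condition for the two selections to agree, and these coincide for Gaussian fields with symmetric cross-covariances. Theorem~\ref{thm:high} gives a selection rule which remains valid when the conditions fail and which allows exponentially many covariates. None of the positive results assumes small activity, uniqueness of the Gibbs measure or mixing of the point process.

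Section~\ref{sec:model} describes the model. The conversion formula is the subject of Section~\ref{sec:formula} and selection that of Section~\ref{sec:select}. Proofs are in the appendices.

\section{Gibbs point processes with random covariates}\label{sec:model}

\subsection{Notation and inhomogeneous models}

Let $\bz=(z_1,\dots,z_p)^\top$ be a random field on $\RR^d$. Given $\bz$, we consider the conditional intensity
\[
\lambda(u,\bx)=e^{\eta(u)}g(u,\bx),\qquad \eta(u)=\alpha+\bbeta^\top\bz(u),
\]
so that $\bbeta$ is the covariate part of $\bbeta_\lambda$. For a bounded set $\Lambda$, a function $\varphi$ and a configuration $\by$ outside $\Lambda$, put
\[
Z_\Lambda(\varphi\mid\by)=\sum_{k\ge0}\frac1{k!}\int_{\Lambda^k}\prod_{i=1}^k e^{\varphi(u_i)}g(u_i,\by\cup\{u_1,\dots,u_{i-1}\})\dd u_1\cdots\mathrm du_k .
\]
Normalizing these weights defines the Gibbs measure $\langle\cdot\rangle_{\Lambda,\varphi,\by}$, and we omit $\by$ when it is empty. We observe a pattern $\bX_n$ in $D_n=[0,n]^d$, and we write $\bX(\zeta)=\sum_{u\in\bX}\zeta(u)$. The standing conditions are the following.

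\begin{itemize}
\item[\cond1] The function $g$ is measurable, translation invariant and $[0,1]$-valued, with $g(0,\emptyset)>0$. For some $R<\infty$, $g(u,\bx)=g(u,\bx\cap B(u,R))$. Moreover $g(u,\bx)g(v,\bx\cup u)=g(v,\bx)g(u,\bx\cup v)$.
\item[\cond2] The law of $\bX_n$ given $\bz$ is a mixture over $\by$ of the measures $\langle\cdot\rangle_{D_n,\eta,\by}$, and it depends on $\bz$ only through $\eta$.
\item[\cond3] The field $\bz$ is measurable, centered, stationary and mixing in the sense of ergodic theory, and $\EE e^{t\|\bz(0)\|}<\infty$ for all $t$. Its covariance $\bC(u)=\EE\{\bz(u)\bz(0)^\top\}$ is continuous and $\bC(0)$ is invertible.
\end{itemize}

Condition \cond1 describes a locally stable interaction of finite range; the bound $1$ is a normalization absorbed by $\alpha$. It covers the Strauss, hard core, Geyer and area-interaction models. By a Strauss interaction with neighbourhood $S=-S$ we mean $g(u,\bx)=(1-q)^{\#\{\bx\cap(u+S)\}}$ with $0<q\le1$. The usual choice for $S$ is a ball. Condition \cond2 covers Gibbs processes on any bounded region containing $D_n$, as well as any infinite-volume Gibbs measure chosen measurably from $\eta$. No mixing rate is required in \cond3. We write $K(u)=\bbeta^\top\bC(u)\bbeta$ for the covariance of $\eta$.

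\subsection{Poisson likelihood and its regularization}

Let $\bar\bz=(1,\bz^\top)^\top$ and $\btheta=(a,\bb^\top)^\top$. The estimator $\check\btheta_n=(\check a_n,\check\bb_n)$ maximizes
\[
\ell_n(\btheta)=|D_n|^{-1}\Big\{\bX_n(\btheta^\top\bar\bz)-\int_{D_n}e^{\btheta^\top\bar\bz(u)}\dd u\Big\}.
\]
The adaptive lasso \cite{Zou} estimator $\hat\btheta_n=(\hat a_n,\hat\bb_n)$ maximizes
\[
\ell_n(\btheta)-\tau_n\sum_{j=1}^p|b_j|/|\check b_{n,j}|^\gamma .
\]
Throughout, $\gamma>0$ and $0<\tau_n\to0$. This is the intensity estimator of \cite{CBC}, normalized by the volume in place of the mean number of points.

\section{From the conditional intensity to the intensity}\label{sec:formula}

In this section the covariates satisfy one more condition.
\begin{itemize}
\item[\cond4] The field $\bz$ is Gaussian, $\bC$ is integrable, and the spectral density matrix is positive definite at every frequency.
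\end{itemize}

Let $\rho$ and $\rho^{(2)}$ be the first two intensity functions of $\langle\cdot\rangle_{D_n,\eta}$, extended by zero outside $D_n$. Define
\begin{equation}\label{eq:h}
\bar\rho_n=n^{-d}\,\EE\!\int\rho(v)\dd v,\qquad
h_n(u)=n^{-d}\,\EE\!\int\{\rho^{(2)}(v+u,v)-\rho(v+u)\rho(v)\}\dd v .
\end{equation}
These quantities depend on the model only through $g$, $\alpha$ and $K$. The function $h_n$ is even, $|h_n|\le\EE e^{2\eta(0)}$ and $\bar\rho_n\le\EE e^{\eta(0)}$. Let $(\bar\rho,h)$ be any limit point, for the weak-$*$ topology of $L^\infty$ in the second coordinate.

\begin{theorem}\label{thm:formula}
Assume \cond1--\cond4. The following holds for every $\alpha$ and every $\bbeta\ne0$ if $d\le2$, and for almost every $(\alpha,\bbeta)$ if $d\ge3$. We have $\bar\rho>0$, and both $\check\bb_n$ and $\hat\bb_n$ converge in probability to
\begin{equation}\label{eq:formula}
\bbeta_\rho=\bC(0)^{-1}\bM\bbeta,\qquad \bM=\bC(0)+\frac1{\bar\rho}\int_{\RR^d}\bC(u)h(u)\dd u .
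\end{equation}
The matrix $\bM$ is symmetric and positive definite.
\end{theorem}

The function $h$ is not explicit and depends on $\bbeta$, but the same even scalar function serves for all covariates. For instance, if the covariance is \emph{separable}, meaning that $\bC(u)=r(u)\bC(0)$ for a scalar $r$, then $\bbeta_\rho$ is a positive multiple of $\bbeta$. In contrast, let $z_1=y_1+y_2$ and $z_2=y_2$, where $y_1,y_2$ are independent with correlation functions $r_1,r_2$, and let $\bbeta=(1,0)^\top$. The inactive covariate $z_2$ then receives the coefficient $\bar\rho^{-1}\int(r_2-r_1)h$. The interaction responds differently to the two spatial scales in $z_1$, and the fit uses $z_2$ to make up the difference.

Formula \eqref{eq:formula} is exact for coefficients of any size. In finite volume it comes from Gaussian integration by parts, as in \cite{Bus,Bri}, combined with the linear response relation of liquid theory \cite{HM}. The harder part is to exclude exceptional parameters in the plane, at which the limit might depend on the Gibbs measure. For this we use the rounding mechanism of Aizenman and Wehr \cite{AW}, with a change of measure in the spirit of \cite{DHP}; see also \cite{ACHP}. Those papers treat lattice systems with independent disorder. We need a correlated field in the continuum and derivatives in the direction of every covariate, so we give a full proof.

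For the Strauss model, false selection can occur at every activity.

\begin{corollary}\label{cor:strauss}
Let $d\le2$, let $g$ be a Strauss interaction whose neighbourhood is a ball, and let $\eta=\alpha+\beta_1z_1$, where $z_1$ satisfies \cond3--\cond4, $\alpha\in\RR$ and $\beta_1\ne0$. Let $z_1'$ be an independent copy of $z_1$. There is $v\in\RR^d$ such that, under \cond2, the adaptive lasso with covariates $z_1$ and $z_2=z_1(\cdot+v)+z_1'$ selects $z_2$ with probability tending to one.
\end{corollary}

\section{Selection of covariates}\label{sec:select}

\subsection{Residual fields and conditions}

The dimension is now arbitrary and the covariates need not be Gaussian. Let $\bz_{-j}$ denote the \emph{entire maps} of the covariates other than $z_j$, and define the stationary residual field
\[
\zeta_j(u)=z_j(u)-\EE\{z_j(u)\mid\bz_{-j}\}.
\]
Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. We use two conditions.
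\begin{itemize}
\item[\cond5] For every $j$, $\int\|\EE\{\zeta_j(u)\zeta_j(0)\mid\bz_{-j}\}\|_2\dd u<\infty$.
\item[\cond6] For every $j$, $\EE\{z_j(0)\mid\bz_{-j}\}$ is a linear combination of the $z_k(0)$, $k\ne j$.
\end{itemize}
The first is a short range condition. The second says that the other maps help to predict $z_j(u)$ only through their values at $u$, and only linearly. It holds for independent covariates with arbitrary laws, and for independent groups of separable Gaussian covariates. Even without \cond6, the residual field detects the sign of $\beta_j$.

\begin{proposition}\label{prop:sign}
Assume \cond1--\cond3.
\begin{itemize}
\item[(i)] If $\beta_j\ne0$ and $\EE\zeta_j(0)^2>0$, there is $c>0$ such that $\PP\{\sign(\beta_j)\bX_n(\zeta_j)\ge c|D_n|\}\to1$.
\item[(ii)] If $\beta_j=0$ and \cond5 holds, then $\bX_n(\zeta_j)=O_\PP(|D_n|^{1/2})$.
\end{itemize}
\end{proposition}

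\subsection{Sign consistency of the adaptive lasso}

Signs are taken coordinatewise, with $\sign0=0$, and $\be_k$ is the $k$th basis vector.

\begin{theorem}\label{thm:lasso}
Assume \cond1--\cond3.
\begin{itemize}
\item[(i)] Agreement: if \cond5--\cond6 hold and $\tau_n|D_n|^{(1+\gamma)/2}\to\infty$, then $\PP(\sign\hat\bb_n=\sign\bbeta)\to1$ for all $g$, $\alpha$ and $\bbeta$.
\item[(ii)] Disagreement: suppose that for some $u$ and some $j\ne k$, the $(j,k)$ entry of
\[
\bC(0)^{-1}\{\bC(u)+\bC(-u)\}
\]
is non-zero. Then there is a Strauss interaction with the following properties, for all $t$ outside a discrete set and all $\alpha\le\alpha_0(t)$. If $\bbeta=t\be_k$, then $\PP(\hat b_{n,j}\ne0)\to1$. If $\bbeta=t\be_k+s\be_j$ for a suitable $s\ne0$, then $\PP(\hat b_{n,j}\beta_j<0)\to1$. When $\bC(u)$ depends only on $\|u\|$, the neighbourhood can be taken to be a ball.
\end{itemize}
\end{theorem}

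The tuning condition in (i) includes the whole range $\tau_n=|D_n|^{-a}$, $1/2<a<1/4+3\gamma/8$, proposed in \cite{CBC}.

\begin{corollary}\label{cor:iff}
Let $\bz$ be Gaussian and satisfy \cond3, with $\bC$ integrable and $\bC(u)=\bC(-u)$. Let $\tau_n$ be as in Theorem~\ref{thm:lasso}(i). Then $\PP(\sign\hat\bb_n=\sign\bbeta)\to1$ for all models satisfying \cond1--\cond2 if and only if the covariates split into mutually independent groups, each with a separable covariance.
\end{corollary}

This structure is known in geostatistics as autokrigeability of every variable, the case in which cokriging reduces to kriging \cite{Wac}. It is restrictive: two correlated covariates with different correlation ranges already violate it. For non-Gaussian covariates a gap remains between (i), which concerns conditional means, and (ii), which concerns covariances.

\subsection{High-dimensional selection with an unknown interaction}

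Proposition~\ref{prop:sign} suggests a remedy, namely to sum residual fields over the observed points. Covariate residuals are a familiar tool for testing conditional independence \cite{SP}, and using a known covariate law to obtain exact tests is the model-X principle \cite{CFJL}. For point patterns, random shift tests with nuisance covariates are proposed in \cite{DM}, and the intercept of a stationary Gibbs model is estimated without an interaction model in \cite{CM}. What we add is a guarantee of power and of correct sign for every interaction satisfying \cond1.

Now $p$, $\bz$, $\alpha$ and $\bbeta$ may depend on $n$. Fix a continuous integrable correlation function $r(u)=\int e^{i\omega\cdot u}w(\omega)\dd\omega$.
\begin{itemize}
\item[\cond7] The field $\bz$ is measurable, centered, stationary and Gaussian, and $\bC(u)=\int e^{i\omega\cdot u}\mathbf f(\omega)\dd\omega$ with $\mathbf f$ invertible. For constants $c_0,c_1>0$ independent of $n$,
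\[
\mathbf f(\omega)\succeq c_0w(\omega)\mathbf I,\qquad\|\bbeta\|\ge c_0,\qquad|\alpha|+K(0)+\|K\|_{L^1}\le c_1 .
\]
\end{itemize}
Let $\tilde\bz$ be obtained from $\bz$ by the linear filter with transfer function $w\mathbf f^{-1}$. Its covariance $\tilde\bC$ has spectral density $w^2\mathbf f^{-1}$. For $\delta=\delta_n\in(0,1)$, set
\[
T_j=\bX_n(\tilde z_j),\quad V_j=\sum_{u,v\in\bX_n}\tilde C_{jj}(u-v),\quad
\hat s_j=\sign(T_j)\,\mathbf 1\{T_j^2>2V_j\log(2p/\delta)\}.
\]

\begin{theorem}\label{thm:high}
Assume \cond1, \cond2 and \cond7.
\begin{itemize}
\item[(i)] Level: if $\beta_j=0$, the law of $T_j$ given $\bX_n$ is $\mathcal N(0,V_j)$. For every $n$, the probability of selecting at least one inactive covariate is at most $\delta$.
\item[(ii)] Recovery: if $|D_n|\min_{\beta_j\ne0}\beta_j^2/\log(2p/\delta)\to\infty$, then $\PP(\hat{\mathbf s}=\sign\bbeta)\ge1-\delta-o(1)$.
\end{itemize}
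\end{theorem}

The order $\sqrt{\log p/|D_n|}$ cannot be improved. Take $g\equiv1$, independent covariates with covariance $r$, and the alternatives $\bbeta=\be_1+t\be_j$, $2\le j\le p$, with $0<t\le1$. Their pairwise Kullback--Leibler divergences are $O(t^2|D_n|)$. By Fano's inequality, recovery is impossible when $p\to\infty$ and $t^2|D_n|=o(\log p)$.

\subsection{Practical considerations}

The condition of Corollary~\ref{cor:iff} involves only the covariates. It can be examined before the pattern is seen, by comparing direct and cross variograms. The statistics $T_j$ require one filtering of the covariate maps and no optimization or simulation. Neither $g$ nor $R$ enters their definition.

Compared with \cite{CBC}, Theorem~\ref{thm:high} needs neither a correct interaction model nor $p^4/|D_n|\to0$. In exchange, it needs Gaussian covariates whose spectrum is known and whose maps extend beyond the window as far as the filter requires. We do not analyse the effect of estimating $\mathbf f$ or of truncating the filter.

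\appendix

\section{Auxiliary results}

Put $F_\Lambda(\varphi)=\log Z_\Lambda(\varphi\mid\emptyset)$, $F_n=F_{D_n}$ and $I_\Lambda(\varphi)=\int_\Lambda e^\varphi$. Let $\partial\Lambda$ be the set of points of $\Lambda$ within distance $R$ of its complement. The function $t\mapsto F_\Lambda(\varphi+t\zeta)$ is convex, and its first two derivatives are the Gibbs mean and variance of $\bX(\zeta)$. Parts (a) and (b) below are standard, and (c) is a bound of the type introduced by Ginibre \cite{Gin}.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] The intensity functions of $\langle\cdot\rangle_{\Lambda,\varphi,\by}$ satisfy $\rho^{(k)}(u_1,\dots,u_k)\le\prod_ie^{\varphi(u_i)}$. Moreover $|F_\Lambda(\varphi)-F_\Lambda(\varphi')|\le\int_\Lambda|e^\varphi-e^{\varphi'}|$.
\item[(b)] For $B\subset\Lambda$,
\[
0\le F_\Lambda-F_B\le I_{\Lambda\setminus B},\quad|F_\Lambda-F_B-F_{\Lambda\setminus B}|\le I_{\partial B},\quad|\log Z_\Lambda(\cdot\mid\by)-F_\Lambda|\le I_{\partial\Lambda}.
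\]
\item[(c)] There is $c_g>0$ such that the variance of $\bX(\zeta)$ under $\langle\cdot\rangle_{D_n,\varphi}$ is at least $c_g\int_{D_n}\zeta^2W_\varphi$, where $W_\varphi(u)=\exp\{\varphi(u)-2I_{B(u,R+\sqrt d)}(\varphi)\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first bound follows from the Georgii--Nguyen--Zessin (GNZ) formula and $g\le1$. For the second, differentiate along the segment from $\varphi$ to $\varphi'$.

(b) In $Z_\Lambda$, list the points of $B$ first and bound the remaining factors $g$ by one. This gives the first inequality, for any boundary condition. For the other two, remove $\partial B$ or $\partial\Lambda$ and use the finite range.

(c) Colour the unit cubes of $D_n$ with $k=(\lceil R\rceil+2)^d$ colours, so that cubes of one colour are more than $R$ apart. Given the points outside these cubes, their contents are independent. So the variance is at least the sum of the mean conditional variances of their contributions.

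Let $Q$ be such a cube and $Q^+$ its $R$-neighbourhood. By (b), $Q^+\setminus Q$ is empty with probability at least $e^{-I_{Q^+\setminus Q}}$. On this event the pattern in $Q$ has law $\langle\cdot\rangle_{Q,\varphi}$. Use $\Var Y=\frac12\EE(Y-Y')^2$ for an independent copy $Y'$, and keep only the case where one copy is empty and the other has one point. The conditional variance is then at least $e^{-2I_Q}g(0,\emptyset)\int_Q\zeta^2e^\varphi$. Averaging over colours gives (c) with $c_g=g(0,\emptyset)/k$.
\end{proof}

By (b), under any mixture $\langle\cdot\rangle$ of the measures $\langle\cdot\rangle_{D_n,\varphi,\by}$,
\begin{equation}\label{eq:mgf}
\log\langle e^{\bX(\zeta)}\rangle\le F_n(\varphi+\zeta)-F_n(\varphi)+I_{\partial D_n}(\varphi+\zeta)+I_{\partial D_n}(\varphi).
\end{equation}
In the next two lemmas we assume \cond1--\cond3. Call a field \emph{regular} if it is a measurable translation covariant function of $\bz$ with all exponential moments.

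\begin{lemma}\label{lem:pressure}
Let $\varphi$ and $\zeta$ be regular. Then $n^{-d}F_n(\varphi)$ converges in $L^1$ to a constant $\Pi(\varphi)\le\EE e^{\varphi(0)}$, and
\begin{equation}\label{eq:surface}
|\EE F_n(\varphi)-n^d\Pi(\varphi)|\le2dR\,n^{d-1}\EE e^{\varphi(0)} .
\end{equation}
The function $t\mapsto\Pi(\varphi+t\zeta)$ is convex, and strictly convex if $\EE\zeta(0)^2>0$. Let $\Pi'_\pm(\zeta)$ be the one-sided derivatives of $t\mapsto\Pi(\eta+t\zeta)$ at $0$. For every $\varepsilon>0$,
\begin{equation}\label{eq:lln}
\PP\{\Pi'_-(\zeta)-\varepsilon\le n^{-d}\bX_n(\zeta)\le\Pi'_+(\zeta)+\varepsilon\}\to1 .
\end{equation}
\end{lemma}

\begin{proof}
Pack $D_n$ with $\lfloor n/m\rfloor^d$ translates $B$ of $D_m$. By Lemma~\ref{lem:basic}(b), $|F_n-\sum_BF_B|$ is at most the integral of $e^\varphi$ over the sets $\partial B$ and the uncovered part. Mixing makes the shifts by $m\mathbb Z^d$ ergodic, so
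\[
\limsup_n\EE|n^{-d}F_n-m^{-d}\EE F_m|\le2dR\,m^{-1}\EE e^{\varphi(0)} .
\]
This gives the convergence and \eqref{eq:surface}. The upper bound on $\Pi$ comes from $F_n\le I_{D_n}$.

By Lemma~\ref{lem:basic}(c), the second derivative of $n^{-d}\EE F_n(\varphi+t\zeta)$ is at least $c_g\EE\{\zeta(0)^2W_{\varphi+t\zeta}(0)\}$. This is continuous in $t$ and independent of $n$, which proves the convexity claims.

Finally, \eqref{eq:mgf} gives $n^{-d}\log\EE(e^{t\bX_n(\zeta)}\mid\bz)\le\Pi(\eta+t\zeta)-\Pi(\eta)+o_\PP(1)$. Markov's inequality given $\bz$, with small $t$ of either sign, yields \eqref{eq:lln}.
\end{proof}

Let $\mathcal M$ be the subdifferential of $\btheta\mapsto\Pi(\btheta^\top\bar\bz)$ at $(\alpha,\bbeta)$, and let $\Psi(\btheta)=\EE e^{\btheta^\top\bar\bz(0)}$. Since $\nabla^2\Psi$ is positive definite, $\nabla\Psi$ is a diffeomorphism onto an open set.

\begin{lemma}\label{lem:fit}
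The set $\mathcal M$ lies in the range of $\nabla\Psi$, so $\Theta^*=(\nabla\Psi)^{-1}(\mathcal M)$ is compact. Both estimators exist with probability tending to one, and their distances to $\Theta^*$ tend to zero in probability.
\end{lemma}

\begin{proof}
For $\mathbf m\in\mathcal M$, the function $\btheta^\top\mathbf m-\Pi(\btheta^\top\bar\bz)$ is strictly concave and attains its maximum. It therefore tends to $-\infty$ at infinity. The smaller function $\btheta^\top\mathbf m-\Psi(\btheta)$ does too, so it has a critical point.

The support function of $\mathcal M$ is $\btheta\mapsto\Pi'_+(\btheta^\top\bar\bz)$. Applying \eqref{eq:lln} in finitely many directions shows that the distance from $n^{-d}\bX_n(\bar\bz)$ to $\mathcal M$ tends to zero in probability. By the ergodic theorem, $n^{-d}\int_{D_n}e^{\btheta^\top\bar\bz}$ converges to $\Psi$ locally uniformly, together with two derivatives. Thus $\ell_n$ is eventually strongly concave on each compact set, and the claim for $\check\btheta_n$ follows.

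Form $\btheta'$ from $\check\btheta_n$ by setting to zero the slopes of modulus at most $\tau_n^{1/(2\gamma)}$. Then $\btheta'-\check\btheta_n\to0$, and the penalty at $\btheta'$ is $O_\PP(\tau_n^{1/2})$. Hence $\ell_n(\hat\btheta_n)\ge\ell_n(\check\btheta_n)-o_\PP(1)$, which gives $\hat\btheta_n-\check\btheta_n=o_\PP(1)$.
\end{proof}

For a stationary field $\varphi$, let $\kappa_n^\varphi=\bar\rho_n\delta_0+h_n(u)\dd u$, with $\varphi$ in place of $\eta$ in \eqref{eq:h}. Write $c_{\zeta\varphi}(u)=\Cov\{\zeta(u),\varphi(0)\}$.

\begin{lemma}\label{lem:ibp}
Let $(\varphi,\zeta)$ be a measurable stationary Gaussian pair with continuous covariances, and let $k$ be a continuous covariance function. Then
\begin{align}
n^{-d}\frac{\mathrm d}{\mathrm dt}\EE F_n(\varphi+t\zeta)\Big|_{t=0}&=\bar\rho_n\EE\zeta(0)+\int c_{\zeta\varphi}\dd\kappa_n^\varphi,\label{eq:ibp}\\
\int k\dd\kappa_n^\varphi&\ge c_g\,k(0)\,\EE W_\varphi(0).\label{eq:pos}
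\end{align}
\end{lemma}

\begin{proof}
The left side of \eqref{eq:ibp} is $n^{-d}\int\EE\{\zeta(u)\rho(u;\varphi)\}\dd u$, so we may assume that $\zeta$ is centered. Tilting by $e^{s\zeta(u)}$ shifts $\varphi$ by $sc_{\zeta\varphi}(u-\cdot)$. Differentiating at $s=0$, with domination from Lemma~\ref{lem:basic}(a), gives
\[
\EE\{\zeta(u)\rho(u)\}=c_{\zeta\varphi}(0)\EE\rho(u)+\int c_{\zeta\varphi}(u-v)\EE\{\rho^{(2)}(u,v)-\rho(u)\rho(v)\}\dd v .
\]
Integrating in $u$ proves \eqref{eq:ibp}. If $\xi$ is an independent centered field with covariance $k$, then $n^d\int k\dd\kappa_n^\varphi$ is the expected Gibbs variance of $\bX(\xi)$. Lemma~\ref{lem:basic}(c) gives \eqref{eq:pos}.
\end{proof}

\section{Proofs of Theorem~\ref{thm:formula} and Corollary~\ref{cor:strauss}}

We use Wiener's theorem \cite[Chapter 9]{Rud}: if $k\in L^1$ has a nowhere vanishing Fourier transform, $\nu\in L^\infty$ and $k*\nu=0$, then $\nu=0$. By convolving first with a test function, it extends to the case where $\nu$ is a bounded function plus an atom. By \cond4 and $\bbeta\ne0$, it applies to $K$ and to $K*K$.

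\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Steps 1--4 show that $\mathcal M$ is a single point when $d\le2$. Put $\eta^0=\bbeta^\top\bz$, fix $v\in\RR^d$, and define
\[
L\phi(u)=\int_{\RR^d}K(u-s)\phi(s+v)\dd s,\qquad L_n\phi(u)=\int_{D_n}K(u-s)\phi(s+v)\dd s .
\]
Let $\chi=\chi_v=L\eta^0$ and $m_\pm=\Pi'_\pm(\chi)$. We first prove that $m_+=m_-$.

\smallskip\noindent\emph{Step 1: a Gibbs measure realizing $m_-$.}
Put $\Gamma\phi=\alpha+\phi-n^{-2}L\phi$, so that $\Gamma\eta^0=\eta-n^{-2}\chi$. For fixed $n$, convexity gives
\[
\limsup_{k\to\infty}\,(nk)^{-d}\,\EE\langle\bX(\chi)\rangle_{D_{nk},\Gamma\eta^0}\le m_- .
\]
Tile $D_{nk}$ by translates of $D_n$, choose a tile whose expected contribution is at most the average, and translate it to $D_n$. By stationarity we obtain a deterministic cube $\Lambda=\Lambda_n\supset D_n$ such that
\[
Y(\phi)=n^{-d}\langle\bX(\mathbf 1_{D_n}L\phi)\rangle_{\Lambda,\Gamma\phi}\quad\text{satisfies}\quad\EE Y(\eta^0)\le m_-+1/n .
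\]
For $s>0$, Jensen's inequality and \eqref{eq:mgf} give
\[
sn^dY(\eta^0)\ge F_n(\Gamma\eta^0)-F_n(\Gamma\eta^0-s\chi)-I_{\partial D_n}(\Gamma\eta^0)-I_{\partial D_n}(\Gamma\eta^0-s\chi).
\]
By Lemmas~\ref{lem:basic}(a) and~\ref{lem:pressure}, the right side divided by $sn^d$ converges in $L^1$ to $\{\Pi(\eta)-\Pi(\eta-s\chi)\}/s$. This tends to $m_-$ as $s\downarrow0$. So the negative part of $Y(\eta^0)-m_-$ tends to zero in $L^1$. Together with the bound on the mean, this shows that $Y(\eta^0)\to m_-$ in $L^1$.

\smallskip\noindent\emph{Step 2: a perturbation of bounded entropy.}
Fix $J>0$, put $t_n=J/n$, and let $\eta^t=\eta^0+tL_n\eta^0$ for $0\le t\le t_n$. Let $G$ be the positive square root, on $L^2(\RR^d)$, of convolution by $K$, and let $\sigma_v\phi=\phi(\cdot+v)$. Represent $\eta^0=G\Xi$ with $\Xi$ a white noise. Then $\eta^t=G(I+tH)\Xi$, where $H=G\mathbf 1_{D_n}\sigma_vG$ satisfies
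\[
\|H\|\le\|K\|_{L^1},\qquad\|H\|_{\mathrm{HS}}^2\le n^dK(0)\|K\|_{L^1}.
\]
Let $e_i$ be the eigenvalues of $(I+tH)(I+tH)^*-I$. For large $n$ they satisfy $|e_i|\le1/2$. The Kullback--Leibler divergence of the law of $\eta^t$ from that of $\eta^0$ is therefore at most
\[
\tfrac12\sum_i\{e_i-\log(1+e_i)\}\le\sum_ie_i^2=O(t_n^2n^d)=O(J^2).
\]
This is the only place where $d\le2$ is used. The inequality $Q(E)\le\{\mathrm{KL}(Q\|P)+\log2\}/\log\{1/P(E)\}$ now shows that $Y(\eta^t)\to m_-$ in probability, uniformly in $t\le t_n$.

For $n\ge J$, the fields $\Gamma\eta^t$ and $L\eta^t$ are Gaussian, with means and variances bounded independently of $u,t,n$ and $J$. Since $|Y(\phi)|\le n^{-d}\int_{D_n}|L\phi|e^{\Gamma\phi}$, the variables $Y(\eta^t)$ are bounded in $L^2$. Hence $\EE Y(\eta^t)\to m_-$ uniformly in $t\le t_n$.

\smallskip\noindent\emph{Step 3: two evaluations of a free energy difference.}
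By Minkowski's inequality and dominated convergence,
\begin{equation}\label{eq:tails}
\begin{aligned}
\int\|L_n\eta^0(u)-\mathbf 1_{D_n}(u)\chi(u)\|_2\dd u&\le\sqrt{K(0)}\int|K(s)|\,|D_n\triangle(D_n+s)|\dd s=o(n^d),\\
\int\|LL_n\eta^0(u)\|_2\dd u&=O(n^d).
\end{aligned}
\end{equation}
Let $A_n=\EE\{F_\Lambda(\Gamma\eta^{t_n})-F_\Lambda(\Gamma\eta^0)\}$. By Lemma~\ref{lem:basic}(a), the Cauchy--Schwarz inequality and \eqref{eq:tails}, uniformly in $t\le t_n$,
\[
\frac{\mathrm d}{\mathrm dt}\EE F_\Lambda(\Gamma\eta^t)=\EE\langle\bX(L_n\eta^0-n^{-2}LL_n\eta^0)\rangle_{\Lambda,\Gamma\eta^t}=n^d\EE Y(\eta^t)+o(n^d).
\]
So $A_n=Jn^{d-1}\{m_-+o(1)\}$.

On the other hand, Lemma~\ref{lem:basic}(b) allows us to replace $F_\Lambda$ by $F_n+F_{\Lambda\setminus D_n}$ in $A_n$. The cost is at most $cn^{d-1}$, with $c$ independent of $J$. By Lemma~\ref{lem:basic}(a) and \eqref{eq:tails}, the term $F_{\Lambda\setminus D_n}$ contributes $o(t_nn^d)=o(n^{d-1})$. For the same reason, replacing $\Gamma\eta^{t_n}$ and $\Gamma\eta^0$ in $F_n$ by $\eta+t_n\chi$ and $\eta$ costs $o(n^{d-1})$. By \eqref{eq:surface} and convexity, for large $n$,
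\[
A_n\ge n^d\{\Pi(\eta+t_n\chi)-\Pi(\eta)\}-c'n^{d-1}\ge(Jm_+-c')n^{d-1},
\]
with $c'$ independent of $J$. Thus $J(m_+-m_-)\le c'$ for every $J$, and $m_+=m_-$.

\smallskip\noindent\emph{Step 4: all directions.}
Let $\zeta\in\{1,z_1,\dots,z_p\}$. For $\varepsilon\ne0$, let $\kappa^\varepsilon$ be a limit point of $\kappa_n^{\eta+\varepsilon\zeta}$, in the sense that the atoms converge and the densities converge weak-$*$. Let $\kappa^\pm$ be limit points of $\kappa^\varepsilon$ as $\varepsilon\to0\pm$. Let $\xi$ be either $\zeta$ or one of the $\chi_v$. Its cross-covariances with $\eta$ and $\zeta$ are continuous and integrable. By \eqref{eq:ibp} and convexity, for all $t$,
\[
\Pi(\eta+\varepsilon\zeta+t\xi)\ge\Pi(\eta+\varepsilon\zeta)+t\Big\{\kappa^\varepsilon(\{0\})\EE\xi(0)+\int(c_{\xi\eta}+\varepsilon c_{\xi\zeta})\dd\kappa^\varepsilon\Big\}.
\]
Letting $\varepsilon\to0\pm$, we find that
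\[
s^\pm(\xi)=\kappa^\pm(\{0\})\EE\xi(0)+\int c_{\xi\eta}\dd\kappa^\pm\in[\Pi'_-(\xi),\Pi'_+(\xi)].
\]
For $\xi=\zeta$ we have $s^\pm(\zeta)=\Pi'_\pm(\zeta)$, because subgradients at $\varepsilon$ converge to the one-sided derivatives at $0$. For $\xi=\chi_v$, Step 3 gives
\[
\int(K*K)(u+v)\,(\kappa^+-\kappa^-)(\mathrm du)=0\quad\text{for every }v .
\]
Wiener's theorem yields $\kappa^+=\kappa^-$. Hence $\Pi'_+(\zeta)=\Pi'_-(\zeta)$, and $\mathcal M$ is a single point.

\smallskip\noindent\emph{Step 5: conclusion.}
For $d\ge3$, $\mathcal M$ is a single point for almost every $(\alpha,\bbeta)$, since convex functions are differentiable almost everywhere. In both cases, gradients of convergent convex functions converge. With $\kappa=\bar\rho\delta_0+h(u)\dd u$, \eqref{eq:ibp} identifies the point as $(\bar\rho,\int\bC\bbeta\dd\kappa)$.

For Gaussian covariates, $\nabla\Psi(a,\bb)=\Psi(a,\bb)\,(1,\bC(0)\bb)$. Lemma~\ref{lem:fit} therefore gives $\bar\rho>0$ and \eqref{eq:formula}. The matrix $\bM$ is symmetric because $h$ is even and $\bC(-u)=\bC(u)^\top$. It is positive definite by \eqref{eq:pos} with $k=\bb^\top\bC\bb$.
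\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strauss}]
The measure $\kappa$ does not depend on $v$. By \eqref{eq:formula}, the limiting coefficient of $z_2$ vanishes only if $(K*\kappa)(v)=sK(v)$, where $s=(K*\kappa)(0)/K(0)$. If this held for every $v$, Wiener's theorem would give $\kappa=s\delta_0$, so $h=0$.

By the GNZ formula, $h_n=(1-q\mathbf 1_S)y_n-y_n'$. Here $y_n(u)$ and $y_n'(u)$ are $n^{-d}$ times the integrals, over $x\in D_n\cap(D_n-u)$, of $\EE\langle\lambda(x+u,\bX)\lambda(x,\bX)\rangle$ and $\EE\{\langle\lambda(x+u,\bX)\rangle\langle\lambda(x,\bX)\rangle\}$. Now $g(x,\bX)=g(x',\bX)$ unless $\bX$ meets $(x+S)\triangle(x'+S)$, which has probability $O(\|x-x'\|)$. So $x\mapsto\lambda(x,\bX)$ is continuous in $L^2$, uniformly in $x$ and $n$, and $y_n,y_n'$ are bounded and equicontinuous. Lemma~\ref{lem:basic}(b) also gives
\[
\liminf_ny_n(u)\ge\EE\exp\{\eta(0)+\eta(u)-I_{S\cup(u+S)}(\eta)\}>0 .
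\]
By the Arzel\`a--Ascoli theorem, $h=(1-q\mathbf 1_S)y-y'$ with $y,y'$ continuous and $y>0$. Thus $h$ jumps across the boundary of $S$ and cannot vanish almost everywhere.
\end{proof}

\section{Proofs of Proposition~\ref{prop:sign}, Theorem~\ref{thm:lasso} and Corollary~\ref{cor:iff}}

\begin{proof}[Proof of Proposition~\ref{prop:sign}]
(i) The field $\zeta_j$ is regular, and $\eta'=\eta-\beta_j\zeta_j$ is a function of $\bz_{-j}$. By convexity,
\[
F_n(\eta'+t\zeta_j)\ge F_n(\eta')+t\int_{D_n}\zeta_j(u)\rho(u;\eta')\dd u .
\]
The last term has mean zero. So the strictly convex function $t\mapsto\Pi(\eta'+t\zeta_j)$ has its minimum at $0$. Evaluating its derivatives at $t=\beta_j$, we obtain
\begin{equation}\label{eq:sign}
\sign\Pi'_-(\zeta_j)=\sign\Pi'_+(\zeta_j)=\sign\beta_j\qquad(\beta_j\ne0).
\end{equation}
Now apply \eqref{eq:lln}.

(ii) By \cond2, $\bX_n$ and $z_j$ are independent given $\bz_{-j}$. Put $c_j(u,v)=\EE\{\zeta_j(u)\zeta_j(v)\mid\bz_{-j}\}$. By Lemma~\ref{lem:basic}(a), the Cauchy--Schwarz inequality and \cond5,
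\[
\EE\bX_n(\zeta_j)^2\le n^d\EE\{\zeta_j(0)^2e^{\eta(0)}\}+\iint_{D_n^2}\EE\{|c_j(u,v)|e^{\eta(u)+\eta(v)}\}\dd u\dd v=O(n^d).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lasso}]
(i) Under \cond6, $\zeta_j$ is the linear regression residual $\{\bC(0)^{-1}\bz\}_j/\{\bC(0)^{-1}\}_{jj}$, which is non-zero. Let $\mathcal A=\{j:\beta_j\ne0\}$.

We start with the active covariates. For $\btheta^*=(a^*,\bb^*)\in\Theta^*$, since $\zeta_j$ is linear in $\bz$,
\[
\EE\{\zeta_j(0)e^{\btheta^{*\top}\bar\bz(0)}\}\in[\Pi'_-(\zeta_j),\Pi'_+(\zeta_j)].
\]
Write $\btheta^{*\top}\bar\bz(0)=U+b_j^*\zeta_j(0)$, with $U$ a function of $\bz_{-j}$. The map $b\mapsto\EE\{\zeta_j(0)e^{U+b\zeta_j(0)}\}$ is strictly increasing and vanishes at $0$. By \eqref{eq:sign}, $\sign b_j^*=\sign\beta_j$ for $j\in\mathcal A$. By Lemma~\ref{lem:fit}, with probability tending to one, $\check b_{n,j}$ and $\hat b_{n,j}$ have this sign and are bounded away from zero.

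For the inactive covariates, let $\tilde\btheta$ maximize $\ell_n$ subject to $b_j=0$ for $j\notin\mathcal A$. It is a function of $(\bX_n,\bz_{\mathcal A})$, and it is tight by Lemma~\ref{lem:fit} applied to $\bz_{\mathcal A}$. For $j\notin\mathcal A$ and $J>0$, conditioning on $(\bX_n,\bz_{-j})$ gives
\[
\EE\Big[\Big(\int_{D_n}\zeta_je^{\tilde\btheta^\top\bar\bz}\Big)^2;\|\tilde\btheta\|\le J\Big]\le\iint_{D_n^2}\EE\{|c_j(u,v)|e^{J\|\bar\bz(u)\|+J\|\bar\bz(v)\|}\}\dd u\dd v=O(n^d).
\]
With Proposition~\ref{prop:sign}(ii), the derivative of $\ell_n$ at $\tilde\btheta$ in the direction corresponding to $\zeta_j$ is $O_\PP(n^{-d/2})$. It vanishes in the directions of $1$ and $\bz_{\mathcal A}$. These directions span the parameter space, because principal submatrices of $\bC(0)^{-1}$ are invertible. So $\nabla\ell_n(\tilde\btheta)=O_\PP(n^{-d/2})$. Strong concavity gives $\check\btheta_n-\tilde\btheta=O_\PP(n^{-d/2})$, and in particular $\check b_{n,j}=O_\PP(n^{-d/2})$ for $j\notin\mathcal A$.

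Let $\btheta^\circ$ maximize the penalized criterion under the same constraint. The weights on $\mathcal A$ are $O_\PP(\tau_n)$, so $\btheta^\circ-\tilde\btheta=O_\PP(\tau_n)$. For $j\notin\mathcal A$ it follows that
\[
\frac{|\partial_{b_j}\ell_n(\btheta^\circ)|}{\tau_n|\check b_{n,j}|^{-\gamma}}=O_\PP\{(n^{-d/2}\tau_n^{-1}+1)n^{-d\gamma/2}\}=o_\PP(1).
\]
Thus $\btheta^\circ$ satisfies the optimality conditions of the unconstrained problem, and equals $\hat\btheta_n$, with probability tending to one.

\smallskip
(ii) By continuity of $\bC$, there is a bounded symmetric open set $S\subset B(0,R)$ such that the $(j,k)$ entry of $\bC(0)^{-1}\int_S\bC$ is non-zero. In the isotropic case some ball has this property. Take the Strauss interaction with neighbourhood $S$ and any $q\in(0,1]$.

Under $\langle\cdot\rangle_{D_n,\eta}$ we have $\rho(u)=e^{\eta(u)}\langle(1-q)^N\rangle$, where $N$ is the number of points in $u+S$. Also $0\le(1-q)^N-1+qN\le N(N-1)/2$. Put $A(u)=I_{B(u,2R)}(\eta)$ and let $u\in D_n\setminus\partial D_n$. Lemma~\ref{lem:basic}(a) gives first $0\le e^{\eta(v)}-\rho(v)\le e^{\eta(v)}A(u)$ for $v\in u+S$, and then
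\[
|\rho(u)-e^{\eta(u)}\{1-qI_{u+S}(\eta)\}|\le2e^{\eta(u)}A(u)^2 .
\]
Multiply by $\bar\bz(u)$, integrate and take expectations. Up to a locally uniform $O(1/n)$, the gradient of $n^{-d}\EE F_n$ with respect to $(\alpha,\bbeta)$ equals
\[
e^\alpha\{\nabla\Psi(0,\bbeta)-e^\alpha\mathbf m(\bbeta)+O(e^{2\alpha})\},\qquad
\mathbf m(\bbeta)=q\int_S\EE\big[\bar\bz(0)e^{\bbeta^\top\{\bz(0)+\bz(u)\}}\big]\dd u .
\]
The remainder is uniform for bounded $\bbeta$. Integrating along short segments and letting $n\to\infty$ gives the same expansion for all directional derivatives of the limit, and hence for all elements of $\mathcal M$.

Since $e^{-\alpha}\nabla\Psi(a,\bb)=\nabla\Psi(a-\alpha,\bb)$, the inverse function theorem gives, uniformly on $\Theta^*$ as $\alpha\to-\infty$,
\begin{equation}\label{eq:low}
\bb^*=\bbeta-e^\alpha\boldsymbol\Delta(\bbeta)+O(e^{2\alpha}).
\end{equation}
Here $\boldsymbol\Delta(\bbeta)$ consists of the last $p$ coordinates of $\nabla^2\Psi(0,\bbeta)^{-1}\mathbf m(\bbeta)$, and is real analytic. As $\bbeta\to0$,
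\[
\mathbf m(\bbeta)=q|S|\,\nabla\Psi(0,\bbeta)+q\Big(0,\int_S\bC(u)\bbeta\dd u\Big)+O(\|\bbeta\|^2).
\]
The vector $\nabla\Psi$ is the first column of $\nabla^2\Psi$, so the first term does not contribute to $\boldsymbol\Delta$. Thus $\boldsymbol\Delta(\bbeta)=q\bC(0)^{-1}\int_S\bC(u)\bbeta\dd u+O(\|\bbeta\|^2)$, and $t\mapsto\Delta_j(t\be_k)$ has only isolated zeros.

Fix $t$ with $\Delta=\Delta_j(t\be_k)\ne0$. For $\bbeta=t\be_k$, \eqref{eq:low} gives $b_j^*=-e^\alpha\Delta+O(e^{2\alpha})$. For $\bbeta=t\be_k+s\be_j$ with $s=e^\alpha\Delta/2$, it gives $b_j^*=-s+O(e^{2\alpha})$. Lemma~\ref{lem:fit} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
If sign consistency always holds, Theorem~\ref{thm:lasso}(ii) gives $\bC(u)=\bC(0)\operatorname{diag}\{r_1(u),\dots,r_p(u)\}$. Since $\bC(u)$ is symmetric, $C_{jk}(0)(r_j-r_k)=0$. Grouping the indices with the same function $r_j$ gives the stated structure.

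Conversely, this structure makes $\bC(0)^{-1}\bC(u)$ diagonal. The Gaussian field $\{\bC(0)^{-1}\bz\}_j$ is then independent of $\bz_{-j}$ and has an integrable covariance. So \cond5 and \cond6 hold.
\end{proof}

\section{Proof of Theorem~\ref{thm:high}}

\begin{proof}
The field $\eta^0=\bbeta^\top\bz$ has spectral density $f_\eta=\bbeta^\top\mathbf f\bbeta\ge c_0^3w$. Let $\tilde\eta$ be obtained from $\eta^0$ by the filter $w/f_\eta$. Its spectral density is $w^2/f_\eta\le w/c_0^3$.

The cross-spectra of $\tilde\bz$ and of $\tilde\eta$ with $\eta^0$ are $w\bbeta$ and $w$. So $\tilde\bz-\bbeta\tilde\eta$ is independent of $\eta$, and by \cond2 it is independent of $(\eta,\bX_n)$. Put $U=\bX_n(\tilde\eta)$. Given $(\eta,\bX_n)$, the variable $T_j-\beta_jU$ is centered Gaussian with variance at most $V_j$, and exactly $V_j$ if $\beta_j=0$. By a union bound, with probability at least $1-\delta$,
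\begin{equation}\label{eq:sequence}
|T_j-\beta_jU|\le\sqrt{2V_j\log(2p/\delta)}\quad\text{for all }j .
\end{equation}
This proves (i).

Since $w^2\mathbf f^{-1}\preceq c_0^{-1}w\mathbf I$, we have $\max_jV_j\le c_0^{-1}\sum_{u,v\in\bX_n}r(u-v)$. This is $O_\PP(n^d)$ by Lemma~\ref{lem:basic}(a). In view of \eqref{eq:sequence}, (ii) will follow once we show that $U\ge cn^d$ with probability tending to one, for some $c>0$. All constants below are independent of $n$.

Let $s_0=c_0^3/2$ and $\varphi_s=\eta-s\tilde\eta$ for $0\le s\le s_0$. The spectral density of $\varphi_s$ is $f_\eta(1-sw/f_\eta)^2\le f_\eta$. So $\EE e^{2\varphi_s(0)}$ is bounded above, and by Jensen's inequality $\EE W_{\varphi_s}(0)$ is bounded away from zero. The cross-spectrum of $\tilde\eta$ and $\varphi_s$ is $w-sw^2/f_\eta\ge w/2$. Their cross-covariance is therefore a covariance function, with value at least $1/2$ at the origin. Lemma~\ref{lem:ibp} gives
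\[
\frac{\mathrm d}{\mathrm ds}\EE F_n(\varphi_s)\le-2cn^d,\qquad0\le s\le s_0,
\]
for some $c>0$. By the Gaussian Poincar\'e inequality and Plancherel's theorem,
\[
\Var F_n(\varphi_s)\le\EE\iint c_{\varphi_s\varphi_s}(u-v)\rho(u)\rho(v)\dd u\dd v\le\|K\|_{L^1}\,\EE\int\rho^2=O(n^d),
\]
where $\rho$ is the intensity of $\langle\cdot\rangle_{D_n,\varphi_s}$. Inserting these two bounds in \eqref{eq:mgf} yields
\[
\log\EE(e^{-s_0U}\mid\bz)\le-2cs_0n^d+O_\PP(n^{d/2}+n^{d-1}).
\]
Markov's inequality given $\bz$ now shows that $\PP(U<cn^d)\to0$.
\end{proof}

\end{document}
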